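\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\e{\varepsilon}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cE{\mathcal E}
\def\cM{\mathcal M}
\def\cB{\mathcal B}
\def\Re{\operatorname{Re}}
\allowdisplaybreaks

\title[Differentiability of random slow manifolds]{Which L\'evy noises make a Lipschitz random slow manifold differentiable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the random slow manifold of a slow-fast system with bounded Lipschitz nonlinearities and a spectral gap. The fast variable is driven by a rotationally symmetric $\alpha$-stable process, $1<\alpha<2$. The slow variable is driven by an independent L\'evy process with exponent $\psi$ and a moment of some positive order. First, under an integral test on $\Re\psi$, we prove that the manifold is almost surely $C^1$, with an explicit modulus of continuity for its derivative. Second, if the slow noise is symmetric and $1+\psi(\xi)$ is comparable to a nondecreasing function $a(|\xi|)$, the test reads $\int^\infty ds/(s\,a(s))<\infty$, and it is necessary for all such systems to have $C^1$ manifolds. Finally, if moreover $a$ is regularly varying and $a(s)=O(s^\alpha)$, the modulus is optimal.
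\end{abstract}

\maketitle

\section{Introduction}

Consider the following system on $\R^n\times\R^m$:
\begin{equation}\label{sys}
\begin{cases}
du=\e^{-1}\big(Au+U(u,v)\big)dt+\sigma_1\e^{-1/\alpha}dL^\alpha,\\
dv=\big(Bv+V(u,v)\big)dt+\sigma_2\,dL.
\end{cases}
\end{equation}
Here $L^\alpha$ is a two-sided rotationally symmetric $\alpha$-stable process with $1<\alpha<2$, $L$ is an independent two-sided L\'evy process, and $\sigma_1\sigma_2\neq0$. The functions $U,V$ are bounded and Lipschitz. If $A$ contracts strongly enough and $\e$ is small, then \eqref{sys} has a random invariant manifold $u=F(v)$. Qiao \cite{Q} used it to reduce the system and its nonlinear filter.

Such manifolds were constructed in \cite{SS,WR} for Brownian noise, in \cite{YHLD,ZQD} for stable noise, and in \cite{Q} for a general slow noise. They are obtained as Lipschitz graphs. The smoothness theorems we know for random invariant manifolds, such as \cite{DLS,WS}, assume smooth nonlinearities. Without slow noise this is unavoidable: if $\sigma_2=0$, $A=-I$, $B=0$, $V=0$ and $U=U(v)$, the manifold is a translate of the graph of $U$. We ask whether a slow noise makes the manifold smoother than the vector field, and which noises do so.

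The closest earlier work concerns regularization of flows by noise. Davie \cite{D} and Catellier and Gubinelli \cite{CG} showed that averaging along an irregular path smooths a function. Flows of $C^1$ diffeomorphisms for H\"older drifts were obtained in \cite{FGP} for Brownian noise and in \cite{P,CSZ} for L\'evy noise; see \cite{CZZ,Z,BPZZ} for later developments. These papers allow rougher drifts than ours, but they need noise of positive order and restrict its structure. For example, if $L$ is $\beta$-stable with $\beta\le1$, then \cite[Corollary 1.4(iii)]{CSZ} covers the pair $(L^\alpha,L)$ only when $\alpha<2\beta^2/(2-\beta)$.

We prove three results, all under hypotheses $(\mathbf H_1)$--$(\mathbf H_3)$ below and for small fixed $\e$. Let $\psi$ be the characteristic exponent of $L$.

First, an integral test on $\Re\psi$ implies that $F$ is almost surely $C^1$, with an explicit modulus $\varpi$ for $DF$ (Theorem \ref{main}). The test is only a lower bound on the activity of $L$. It needs no symmetry or scaling, and it admits noises of logarithmic order. If $\Re\psi(\xi)\ge c|\xi|^\beta$ for large $\xi$, the theorem gives the modulus $h^{(\alpha\wedge\beta)/2}\sqrt{\log(1/h)}$.

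Second, suppose that $L$ is symmetric and $1+\psi(\xi)\asymp a(|\xi|)$ with $a$ nondecreasing. Then all systems \eqref{sys} driven by $L$ have almost surely $C^1$ manifolds if and only if
\begin{equation}\label{test}
\int_1^\infty\frac{ds}{s\,a(s)}<\infty
\end{equation}
(Theorem \ref{nec}). Thus $a(s)=(\log s)^{1+q}$ suffices for every $q>0$. Variance gamma noise does not suffice, and neither does $a(s)=\log s\,\log\log s$, although the latter noise has smooth densities at all positive times.

Third, if in addition $a$ is regularly varying and $a(s)=O(s^\alpha)$, then $\varpi$ is optimal, logarithm included. For $n\ge2$, no slow noise gives all systems a modulus $o(h^{\alpha/2})$ (Theorem \ref{opt}).

The upper bound starts from an $L^2$ estimate for Feynman--Kac semigroups, an idea of Wu \cite{W}. We apply it to the increments of a dyadic martingale, corrected by the increments of its square. The corrections telescope, and this produces \eqref{test}. A graph transform in the manner of \cite{HPS} then carries the estimate from the flow to the manifold. For the lower bounds we take a random nonlinearity and hide in it a signal adapted to the occupation measure of the noise. This uses the $\chi^2$ mixture method of testing theory \cite{IS}. We also use a Baire argument as in \cite{BJ} and a maximal atom argument as in \cite{G}.

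Section \ref{pre} contains the hypotheses and recalls the manifold. Sections \ref{suff}, \ref{necs} and \ref{opts} prove the three results, and Section \ref{con} concludes.

The constants $c,C>0$ may change from line to line. They may depend on $\e$, $A$, $B$, $\sigma_1$, $\sigma_2$, the laws of the noises and the constants in the hypotheses, but not otherwise on $U,V$. Superscripts on vectors denote coordinates.

\section{Preliminaries}\label{pre}

\subsection{Hypotheses}
The matrix $B$ is arbitrary. We assume throughout:
\begin{itemize}
\item[$(\mathbf H_1)$] $\langle Ax,x\rangle\le-\gamma_1|x|^2$ for all $x\in\R^n$.
\item[$(\mathbf H_2)$] $|U|,|V|\le M$, and both functions are $K$-Lipschitz for the distance $|u-u'|+|v-v'|$, where $0<K<\gamma_1$.
\item[$(\mathbf H_3)$] $\E|L_1|^p<\infty$ for some $p>0$.
\end{itemize}
Write $\E e^{i\xi\cdot L_t}=e^{-t\psi(\xi)}$ for $t\geq0$. For $0<r\le1$ and $h>0$ set
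\[
\tau(r):=r^\alpha+\sup_{\xi\in\R^m}\frac{1\wedge r^2|\xi|^2}{1+\Re\psi(\xi)},
\qquad
\varpi(h):=\Big(\int_0^1\tau(r\wedge h)\frac{dr}r\Big)^{1/2}.
\]
The integral test is
\begin{itemize}
\item[$(\mathbf H_4)$] $\int_0^1\tau(r)\,dr/r<\infty$.
\end{itemize}
The function $\tau$ is nondecreasing, $\tau(r)/r^2$ is nonincreasing, and $\tau(r)\ge r^2$. So under $(\mathbf H_4)$ the function $\varpi$ is finite and nondecreasing, $\varpi(0+)=0$, and
\begin{equation}\label{dbl}
\varpi(\lambda h)\le\lambda\varpi(h),\qquad\lambda\ge1.
\end{equation}
For $h\le1$ we have $\varpi(h)^2=\tau(h)\log(1/h)+\int_0^h\tau(r)\,dr/r$.

The next hypothesis is used only for the lower bounds.
\begin{itemize}
\item[$(\mathbf H_5)$] $L$ is symmetric, and $1+\psi(\xi)\asymp a(|\xi|)$ for a nondecreasing function $a:[0,\infty)\to[1,\infty)$.
\end{itemize}
Since $\psi(k\xi)\le k^2\psi(\xi)$ for integers $k$, it implies $a(\lambda s)\le C\lambda^2a(s)$ for $\lambda\ge1$. Hence $\tau(r)\asymp r^\alpha+1/a(1/r)$, and $(\mathbf H_4)$ is equivalent to \eqref{test}.

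\subsection{The rescaled system and its energy form}
Replace $t$ by $\e t$ and put $d=n+m$, $Z=(u,v)$. Then \eqref{sys} becomes $dZ=b(Z)dt+d\Xi$, where
\[
b=\big(Au+U,\ \e(Bv+V)\big),\qquad
\Xi_t=\big(\sigma_1\e^{-1/\alpha}L^\alpha_{\e t},\ \sigma_2L_{\e t}\big).
\]
This equation is solved pathwise in both time directions. It defines bi-Lipschitz maps $\Phi_{s,t}$ from time $s$ to time $t$. We write $Z^z_t=\Phi_{0,t}(z)$ and $\Xi^*=\sup_{0\le t\le1}|\Xi_t|$. By $(\mathbf H_3)$ and \cite[Theorem 25.18]{S}, $\Xi^*$ has a moment of positive order.

Let $\Psi$ be the exponent of $\Xi$, so that $\Re\Psi(\xi_1,\xi_2)=c|\xi_1|^\alpha+\e\Re\psi(\sigma_2\xi_2)$. For real $\phi\in L^2(\R^d)$ with unitary Fourier transform $\hat\phi$, put
\[
\cE(\phi):=\int(1+\Re\Psi)|\hat\phi|^2\,d\xi\in[0,\infty].
\]

\begin{lemma}\label{poin}
Let $0<r\le1$ and $y\in[-r,r]^d$. Let $E$ denote averaging over the cubes of a grid of mesh $r$. Then
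\[
\|\phi(\cdot+y)-\phi\|_2^2+\|\phi-E\phi\|_2^2\le C\tau(r)\cE(\phi).
\]
\end{lemma}
\begin{proof}
The definition of $\tau$ and the bound $1\wedge r^2|\xi_1|^2\le r^\alpha|\xi_1|^\alpha$ give $1\wedge r^2|\xi|^2\le C\tau(r)(1+\Re\Psi(\xi))$. So Plancherel's theorem bounds the first term. The second term equals
\[
\frac1{2r^d}\sum_Q\iint_{Q\times Q}|\phi(x)-\phi(x')|^2dx\,dx'
\le\frac1{2r^d}\int_{[-r,r]^d}\|\phi(\cdot+y')-\phi\|_2^2\,dy',
\]
where $Q$ runs over the cubes.
\end{proof}

\subsection{The random invariant manifold}
Put
\[
\gamma=\gamma_1-K,\qquad\ell=2K/\gamma,\qquad K'=K+\|B\|,\qquad\eta=\e K'(1+\ell).
\]
Let $\e_0$ be the value of $\e$ at which $\eta=\gamma/4$. It does not depend on the noises. From now on $0<\e\le\e_0$.

Let $\zeta$ be the stationary solution of the fast equation with $U=0$. Define $\cM_t$ as the set of points whose solution, started at time $t$, satisfies $\sup_{s\le t}|u_s-\zeta_s|<\infty$. Clearly $\Phi_{s,t}\cM_s=\cM_t$, and the law of $\cM_t$ does not depend on $t$. The following lemma is known \cite{SS,Q}. We include a proof to fix the constants and to allow any $B$.

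\begin{lemma}\label{man}
The set $\cM_t$ is the graph $u=F_t(v)$ of an $\ell$-Lipschitz function on $\R^m$, and $|F_t-\zeta_t|\le M/\gamma_1$. Two solutions on the manifold satisfy $|v_s-v'_s|\le e^{\eta|t-s|}|v_t-v'_t|$ for all $s,t$.
\end{lemma}
\begin{proof}
The difference $(p,q)$ of two solutions satisfies $\frac d{dt}|p|\le-\gamma|p|+K|q|$ and $|\dot q|\le\e K'(|p|+|q|)$. Since $\ell\eta\le K$, it follows that
\begin{equation}\label{cone}
\frac d{dt}(|p|-\ell|q|)\le-(\gamma-\ell\e K')(|p|-\ell|q|),
\end{equation}
and $\gamma-\ell\e K'>0$. On the manifold $p$ is bounded in the past. So \eqref{cone} forces $|p|\le\ell|q|$, and then $|\dot q|\le\eta|q|$.

It remains to find a point of $\cM_t$ above a given $y$. A solution started at $(\zeta_s,y')$ at time $s<t$ satisfies $|u-\zeta|\le M/\gamma_1$ afterwards. The map $y'\mapsto v_t$ is a bounded continuous perturbation of $e^{\e B(t-s)}$, so it takes the value $y$ by Brouwer's theorem. Now let $s\to-\infty$ along a sequence for which $u_t$ converges.
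\end{proof}

The solutions on the manifold $\cM^\e$ of \cite{Q} also have $u-\zeta$ bounded in the past, and $\cM^\e$ is a graph over $\R^m$. So it coincides with $\cM_0$ whenever both are defined.

\section{Differentiability of the random invariant manifold}\label{suff}

In this section we assume $(\mathbf H_1)$--$(\mathbf H_4)$.

\subsection{Averaging along the solutions}
In the next two lemmas $U,V$ are also assumed smooth. The constants do not depend on this assumption.

\begin{lemma}\label{fk}
Let $w:\R^d\to\R$ satisfy $\|w\|_\infty+\operatorname{Lip}(w)\le H$, where $H\ge1$. Suppose that
\begin{equation}\label{form}
\int w\phi^2\le\cE(\phi)\quad\text{for all real }\phi\in L^2(\R^d).
\end{equation}
Then there is a random variable $\Gamma_w\ge0$ with $\E\Gamma_w\le C$ such that, for all $t\in[0,1]$ and $z\in\R^d$,
\[
\exp\int_0^tw(Z^z_s)ds\le CH^{d+1}(1+|z|+\Xi^*)^{2d}\,\Gamma_w .
\]
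\end{lemma}
\begin{proof}
Let $\pi(z)=(1+|z|)^{-d}$, which belongs to $L^2$, and set
\[
\Gamma_w:=\int_0^1\!\!\int_{\R^d}\pi(z)\pi(Z^z_t)\exp\Big(\int_0^tw(Z^z_s)ds\Big)dz\,dt.
\]
The exponent is $CH$-Lipschitz in $(t,z)$, and $|Z^z_t|\le C(1+|z|+\Xi^*)$. Restricting the integral to the $1/H$-neighbourhood of a given $(t,z)$ yields the pointwise bound.

Let $\mathcal A$ be the generator of $\Xi$ on $L^2$. By \eqref{form}, $\langle(\mathcal A+w)\phi,\phi\rangle\le\|\phi\|_2^2$ on its domain. Hence the Feynman--Kac semigroup $e^{\delta(\mathcal A+w)}$ has norm at most $e^\delta$. Let $\Lambda=\operatorname{Lip}(b)$. For $\delta\Lambda<1$, the operator $R_\delta\phi=\phi\circ(\mathrm{id}+\delta b)$ has norm at most $(1-\delta\Lambda)^{-d/2}$.

Take $\delta=t/k$. Consider the process that follows the increments of $\Xi$ and is moved by $\mathrm{id}+\delta b$ at the times $\delta,2\delta,\dots,t$. Its Feynman--Kac operator at time $t$ is $(e^{\delta(\mathcal A+w)}R_\delta)^k$. As $k\to\infty$, this Euler scheme converges to $Z^z$ uniformly on $[0,t]$, path by path. By Fatou's lemma, the inner integral in $\Gamma_w$ has expectation at most $e^{1+d\Lambda/2}\|\pi\|_2^2$.
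\end{proof}

\begin{lemma}\label{avg}
Let $f$ be continuous on $\R^d$ with $|f|\le1$. There is a random variable $\Gamma\ge0$ with $\E\Gamma\le C$ such that, for all $t\in[0,1]$ and $z,z'\in\R^d$,
\[
\Big|\int_0^t\big(f(Z^z_s)-f(Z^{z'}_s)\big)ds\Big|\le C\chi(z)\varpi(|z-z'|),
\]
where $\chi(z):=\log(e+\Gamma+\Xi^*+|z|)$.
\end{lemma}
\begin{proof}
For $h=2^{-j}$, $j\ge1$, put $\lambda=\varpi(h)/\varpi(1)\le1$ and $r_k=h^{2^k}$, $k\ge0$.

\emph{Step 1: test functions for the small scales.} For $\theta\in[0,1]^d$, let $E_k$ be averaging over the cubes of the grid $\theta+r_k\mathbb Z^d$. These grids are nested. Put $f_k=E_kf$, $g=f_{k+1}-f_k$, and, for either sign,
\[
w_k^\theta:=\pm(f_{k+1}-f_k)-\lambda(f_{k+1}^2-f_k^2)=\tilde g-\lambda g^2,\qquad\tilde g:=(\pm1-2\lambda f_k)g.
\]
Then $E_k\tilde g=0$ and $|\tilde g|\le3|g|\le6$. Write $\phi_1=\phi-E_k\phi$. Since $\int\tilde g\,(E_k\phi)^2=0$,
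\[
\int\tilde g\phi^2=\int\tilde g\,(2\phi\phi_1-\phi_1^2)
\le6\|g\phi\|_2\|\phi_1\|_2+6\|\phi_1\|_2^2
\le\lambda\|g\phi\|_2^2+\frac{15}\lambda\|\phi_1\|_2^2 .
\]
By Lemma \ref{poin}, the average $w_k:=\int_{[0,1]^d}w_k^\theta\,d\theta$ satisfies
\[
\int w_k\phi^2\le C_1\lambda^{-1}\tau(r_k)\cE(\phi).
\]
The function $w_k^\theta$ is bounded by $3$ and constant on the cubes of mesh $r_{k+1}$. Two points lie in different cubes for a set of $\theta$ of measure at most $C|z-z'|/r_{k+1}$. So $w_k$ is $C/r_{k+1}$-Lipschitz. Thus $\lambda w_k/(C_1\tau(r_k))$ satisfies \eqref{form}, with $H\le Cr_k^{-4}$. We call it a test function of scale $r_k$.

\emph{Step 2: test functions for the large scales.} Put $\bar f=\int_{[0,1]^d}f_0\,d\theta$. This is $f$ convolved twice with the uniform density on $[-h/2,h/2]^d$. Hence $\bar f$ is $C^1$, and $h\partial_i\bar f=G_i(\cdot+he_i)-G_i$ with $|G_i|\le1$ and $\operatorname{Lip}(G_i)\le C/h$. Therefore
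\begin{align*}
\pm\int h\partial_i\bar f\,\phi^2
&=\pm\int G_i\big(\phi(\cdot-he_i)^2-\phi^2\big)
\le2\|\phi\|_2\|\phi(\cdot-he_i)-\phi\|_2\\
&\le\lambda\|\phi\|_2^2+C_1\lambda^{-1}\tau(h)\cE(\phi),
\end{align*}
after enlarging $C_1$. Thus $\lambda(\pm h\partial_i\bar f-\lambda)/(C_1\tau(h))$ satisfies \eqref{form}, with $H\le Ch^{-4}$. We call it a test function of scale $h$.

\emph{Step 3: summation.} Let $\Gamma=\sum r\,\Gamma_w$, summed over all $j$ and all the test functions $w$ above, where $r$ is the scale of $w$. Since $\sum_{j,k}2^{-j2^k}<\infty$, we have $\E\Gamma\le C$. By Lemma \ref{fk}, every test function of scale $r$ satisfies
\begin{equation}\label{each}
\int_0^tw(Z^z_s)ds\le C\chi(z)\log(1/r).
\end{equation}
The intervals $(r_k,\sqrt{r_k})$ are disjoint, so
\[
\sum_{k\geq0}\tau(r_k)\log(1/r_k)\le2\sum_{k\geq0}\int_{r_k}^{\sqrt{r_k}}\tau(r\wedge h)\frac{dr}r\le2\varpi(h)^2.
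\]
The partial sums of $\sum_kw_k$ telescope. They are bounded, and they converge pointwise to a function that is at least $\pm(f-\bar f)-\lambda$. Hence \eqref{each} gives
\begin{equation}\label{high}
\Big|\int_0^t(f-\bar f)(Z^z_s)ds\Big|\le\lambda+C\chi(z)\lambda^{-1}\varpi(h)^2\le C\chi(z)\varpi(h).
\end{equation}
In the same way, the test functions of Step 2 give
\[
\Big|\int_0^t\nabla\bar f(Z^z_s)ds\Big|\le C\chi(z)\varpi(h)/h,\qquad t\in[0,1].
\]
The Jacobian $J^z_s=D_zZ^z_s$ and its time derivative are bounded by $C$. An integration by parts in $s$ therefore yields
\begin{equation}\label{low}
\Big|\nabla_z\int_0^t\bar f(Z^z_s)ds\Big|\le C\chi(z)\varpi(h)/h.
\end{equation}
If $0<|z-z'|\le1/2$, choose $h$ with $h/2<|z-z'|\le h$. Apply \eqref{high} at both points and \eqref{low} on the segment between them, and then use \eqref{dbl}. If $|z-z'|>1/2$, the assertion is trivial.
\end{proof}

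\subsection{The derivative of the flow}
We return to Lipschitz $U,V$.

\begin{proposition}\label{flow}
Almost surely, $\Phi_{0,t}$ is a $C^1$ diffeomorphism for every $t\in[0,1]$. There is a random variable $\Gamma\geq0$ with $\E\Gamma\le C$ such that, with $\chi$ defined as in Lemma \ref{avg},
\begin{equation}\label{jac}
\|D\Phi_{0,t}(z)-D\Phi_{0,t}(z')\|\le C\chi(z)\varpi(|z-z'|)
\end{equation}
for all $t\in[0,1]$ and $z,z'\in\R^d$. Moreover, $D\Phi_{0,t}(z)$ is a limit of the corresponding Jacobians of mollified systems.
\end{proposition}
\begin{proof}
Suppose first that $U,V$ are smooth. Put $R_t=\int_0^t(Db(Z^z_s)-Db(Z^{z'}_s))ds$. Then
\[
J^z_t-J^{z'}_t=\int_0^tDb(Z^{z'}_s)(J^z_s-J^{z'}_s)ds+R_tJ^z_t-\int_0^tR_s\dot J^z_s\,ds.
\]
Gronwall's inequality gives $\|J^z_t-J^{z'}_t\|\le C\sup_{s\le1}\|R_s\|$. Lemma \ref{avg}, applied to the normalized entries of $Db$, proves \eqref{jac}.

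In general, mollify $U,V$. This preserves $(\mathbf H_2)$, and the flows converge uniformly. Let $\Gamma$ be the lower limit of the variables obtained for the mollified systems. Then $\E\Gamma\le C$ by Fatou's lemma. Along a random subsequence realizing the lower limit, the Jacobians are bounded and locally equicontinuous in $(t,z)$. The Arzel\`a--Ascoli theorem gives differentiability and \eqref{jac}. Finally, a bi-Lipschitz $C^1$ bijection is a $C^1$ diffeomorphism.
\end{proof}

\subsection{The derivative of the manifold}

\begin{theorem}\label{main}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$ and $0<\e\le\e_0$. Then, almost surely, $F_t\in C^1(\R^m;\R^n)$ for all $t$, and
\begin{equation}\label{mod}
\|DF_0(y)-DF_0(y')\|\le\big(\Theta+C\log(1+|y|)\big)\,\varpi(|y-y'|),\qquad y,y'\in\R^m.
\end{equation}
Here $\Theta\geq0$ is a random variable with $\E\Theta^q\le C_q$ for every $q\geq1$.
\end{theorem}
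\begin{proof}
\emph{Step 1: the linear graph transform.} Let $P$ be a time-one Jacobian of a mollified system, written in blocks. For $S:\R^m\to\R^n$ with $\|S\|\le\ell$, set
\[
P\cdot S:=(P_{11}S+P_{12})(P_{21}S+P_{22})^{-1}.
\]
Inequality \eqref{cone} also holds for the linearized equation. Hence the inverse exists and has norm at most $e^\eta$, and $P$ maps the graph of $S$ onto the graph of $P\cdot S$, with $\|P\cdot S\|\le\ell$.

At intermediate times the slope solves the Riccati equation
\[
\dot S=(A+U_u)S+U_v-\e S(V_uS+B+V_v).
\]
The difference $\Delta=S-S'$ of two slopes solves
\[
\dot\Delta=(A+U_u-\e SV_u)\Delta-\e\Delta(V_uS'+B+V_v).
\]
So $\|\Delta_1\|\le e^{2\eta-\gamma}\|\Delta_0\|$. Combining this with the formula for $P\cdot S$, we get
\begin{equation}\label{gt}
\|P\cdot S-P'\cdot S'\|\le C\|P-P'\|+e^{2\eta-\gamma}\|S-S'\|.
\end{equation}
All of this passes to limits of such Jacobians.

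\emph{Step 2: backward orbits.} Apply Proposition \ref{flow} on every interval between consecutive integers. Let $\chi_k$ and $\Xi_k^*$ be the quantities belonging to $[-k,1-k]$. For $y\in\R^m$ put
\[
z_k(y)=(u_k(y),v_k(y))=\Phi_{0,-k}(F_0(y),y),\qquad P_k(y)=D\Phi_{-k,1-k}(z_k(y)).
\]
We have $1+|z_k|\le C(1+|z_{k-1}|)(1+\Xi_k^*)$ and $|z_0|\le|y|+|\zeta_0|+M/\gamma_1$. Hence
\[
\chi_k(z_k(y))\le\Theta_k+C\log(1+|y|),\qquad\|\Theta_k\|_{L^q}\le C_qk,
\]
with $\Theta_k$ independent of $y$. Lemma \ref{man} gives $|z_k(y)-z_k(y')|\le(1+\ell)e^{\eta k}|y-y'|$. By \eqref{jac} and \eqref{dbl},
\begin{equation}\label{pk}
\|P_k(y)-P_k(y')\|\le Ce^{\eta k}\big(\Theta_k+C\log(1+|y|)\big)\varpi(|y-y'|).
\end{equation}

\emph{Step 3: conclusion.} The maps $v_k$ are bi-Lipschitz bijections of $\R^m$. By Rademacher's theorem, for almost every $y$ all the derivatives $S_k(y)=DF_{-k}(v_k(y))$ exist. By invariance, $S_{k-1}(y)=P_k(y)\cdot S_k(y)$. Iterating \eqref{gt} for two such points gives
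\[
\|DF_0(y)-DF_0(y')\|\le C\sum_{k\ge1}e^{(2\eta-\gamma)k}\|P_k(y)-P_k(y')\|.
\]
Since $3\eta-\gamma\le-\gamma/4$, inequality \eqref{pk} yields \eqref{mod} for these points, with $\Theta=C\sum_ke^{-\gamma k/4}\Theta_k$. Thus the weak derivative of $F_0$ has a continuous version. So $F_0$ is $C^1$ and \eqref{mod} holds everywhere. Finally, $\cM_t=\Phi_{0,t}\cM_0$ is both a $C^1$ submanifold and a Lipschitz graph, hence a $C^1$ graph.
\end{proof}

\begin{remark}
The reduced system of \cite{Q} has solution maps $y\mapsto$ (slow component of $\Phi_{0,t}(F_0(y),y)$). Under the hypotheses of Theorem \ref{main} these are $C^1$ diffeomorphisms.
\end{remark}

\begin{remark}
If $\Re\psi(\xi)\ge c|\xi|^\beta$ for large $\xi$, with $0<\beta\le2$, then $\tau(r)\le Cr^{\alpha\wedge\beta}$. Hence $\varpi(h)\le Ch^{(\alpha\wedge\beta)/2}\sqrt{\log(1/h)}$ for $h\le1/2$. If $\Re\psi(\xi)\ge c(\log|\xi|)^{1+q}$ for large $\xi$, with $q>0$, then $\varpi(h)\le C(\log(1/h))^{-q/2}$.
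\end{remark}

\section{Necessity of the integral test}\label{necs}

In this section we assume $(\mathbf H_3)$ and $(\mathbf H_5)$.

\subsection{A family of systems}
Give the circle $\mathbb T=\R/2\pi\mathbb Z$ its normalized measure, and let $\cB$ be the unit ball of the real space $L^\infty(\mathbb T)$. For $f\in\cB$, let $G$ be the periodic function with $G(0)=0$ and $G'=\frac14(f-\int f)$. Take
\begin{equation}\label{model}
A=-I,\qquad B=0,\qquad V=0,\qquad U(u,v)=(G(v^1),0,\dots,0).
\end{equation}
Then $(\mathbf H_1)$ and $(\mathbf H_2)$ hold with $\gamma_1=1$, $K=1/2$, $M=\pi$, and $\e_0=1/12$.

Let $Y$ be the right-continuous version of $s\mapsto\sigma_2L^1_{-\e s}$, $s\ge0$. It is a symmetric L\'evy process, whose exponent satisfies $1+\psi_Y(j)\asymp a(|j|)$. The manifold is explicit:
\[
F_0^1(y)=\zeta_0^1+\int_0^\infty e^{-s}G(y^1+Y_s)ds.
\]
Put $\mu=\int_0^\infty e^{-s}\delta_{Y_s}ds$ and $Tf(x)=\int f(x+x')\mu(dx')$. Then
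\[
\partial_1F_0^1(y)=\tfrac14\Big(Tf(y^1)-\int f\Big)\quad\text{a.e.}
\]
So we must estimate the oscillation $O_h(Tf)$, where
\[
O_h(\phi):=\sup_{|x|\le h}\|\phi(\cdot+x)-\phi\|_\infty.
\]
This seminorm is translation invariant, and lower semicontinuous for $L^1$ convergence.

Write $\hat\mu(j)=\int e^{-ijx}\mu(dx)$. If $j_1+\dots+j_q=0$, ordering the $q$ times and using independence of the increments gives
\[
\E\prod_{i=1}^q\hat\mu(j_i)=\frac1q\sum_{\sigma\in\mathfrak S_q}\ \prod_{i=1}^{q-1}\frac1{i+\psi_Y(j_{\sigma(1)}+\dots+j_{\sigma(i)})}.
\]
Consequently, for $j,j'\in I_N:=\{j\in\mathbb Z:N\le|j|<2N\}$,
\begin{equation}\label{mom}
\begin{gathered}
\E|\hat\mu(j)|^2\asymp\frac1{a(N)},\qquad\E|\hat\mu(j)|^4\le\frac C{a(N)^2},\\
\big|\E[\hat\mu(j)\hat\mu(j')\hat\mu(-j-j')]\big|\le\frac C{a(N)a(|j+j'|)}.
\end{gathered}
\end{equation}

\subsection{A lower bound for the oscillation}
For integers $N\geq4$ set
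\[
\delta(N)^2:=\frac{\log N}{a(N)},\qquad\bar\delta(N)^2:=\frac{\log N}N\sum_{i=0}^N\frac1{a(i)}.
\]
Given $N_1$, we always put $N_{k+1}=N_k^2$, $\delta_k=\delta(N_k)$ and $\bar\delta_k=\bar\delta(N_k)$. Since $a$ is monotone,
\begin{equation}\label{cond}
\int_{N_k}^{N_k^2}\frac{ds}{s\,a(s)}\le\delta_k^2\le2\int_{\sqrt{N_k}}^{N_k}\frac{ds}{s\,a(s)}.
\end{equation}

\begin{lemma}\label{lower}
There are $N_*\geq4$ and $\rho_0>0$ with the following property. Let $N_1\ge N_*$, and let $c_1,\dots,c_J>0$ satisfy $\sum c_k^2\le1$. Then there is a random real trigonometric polynomial $g$, independent of $\mu$, with $\E g(x)^2=\sum c_k^2$, such that for $h\ge2/N_1$ and $0<\rho\le\rho_0$,
\[
\|O_h(T\sin g)\|_{L^2(\P)}\ge c\rho\sum_kc_k\delta_k-C\rho^2\Big(\sum_kc_k\bar\delta_k\Big)^2.
\]
The constants do not depend on $N_1$, $J$, $(c_k)$, $h$ or $\rho$.
\end{lemma}
\begin{proof}
\emph{Step 1: one scale.} Put $\theta_N^2=a(N)\log N$ and
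\[
w_N(x)=\frac{\theta_N}{2N}\sum_{j\in I_N}\hat\mu(j)e^{ijx},\qquad
q_N(x)=\frac{\theta_N^2}{2N}\sum_{j\in I_N}|\hat\mu(j)|^2\cos jx.
\]
Then $Tw_N=q_N/\theta_N$ and $|q_N|\le q_N(0)$. By \eqref{mom},
\[
\E q_N(0)\asymp\log N,\qquad\E q_N(0)^2\le C\log^2N,\qquad\E\|q_N\|_2^2\le CN^{-1}\log^2N.
\]
Let $\Omega_N=\{q_N(0)\le C_2\log N,\ \|q_N\|_2^2\le N^{-3/4}\}$. By Markov's inequality, $\P(\Omega_N^c)$ is as small as we wish if $C_2$ is large and $N\ge N_*$ is large. The Cauchy--Schwarz inequality then gives $\E[q_N(0)1_{\Omega_N}]\ge c\log N$, that is,
\begin{equation}\label{gain}
\E[Tw_N(0)1_{\Omega_N}]\ge c\,\delta(N).
\end{equation}
The last estimate in \eqref{mom} gives, for every $x$,
\begin{equation}\label{loss}
\E\,T(w_N^2)(x)\le\frac{\theta_N^2}{4N^2}\sum_{j,j'\in I_N}\frac C{a(N)a(|j+j'|)}\le C\bar\delta(N)^2.
\end{equation}

\emph{Step 2: hiding the signal.} Let $g$ be a centred stationary Gaussian process on $\mathbb T$, independent of $\mu$, with covariance
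\[
\E g(x)g(0)=\sum_jp_je^{ijx},\qquad p_j=\frac{c_k^2}{2N_k}\ \text{ for }j\in I_{N_k},
\]
and $p_j=0$ for all other $j$. Its Cameron--Martin product is $\langle\phi,\phi'\rangle=\sum_{p_j>0}\hat\phi(j)\overline{\hat\phi'(j)}/p_j$. Put
\[
w=\rho\sum_kc_kw_{N_k}1_{\Omega_{N_k}},\qquad
q(x):=\langle w,w(\cdot-x)\rangle=\rho^2\sum_kq_{N_k}(x)1_{\Omega_{N_k}},
\]
and choose $\rho_0\le1$ with $\rho_0^2C_2\le1/16$.

The set $D_k=\{x:|q_{N_k}(x)|1_{\Omega_{N_k}}>N_k^{-1/4}\}$ has measure at most $N_k^{-1/4}$. Outside $\bigcup D_k$ we have $q\le C$. If $k$ is the largest index with $x\in D_k$, then
\[
q(x)\le\frac1{16}\sum_{l\le k}\log N_l+C\le\frac18\log N_k+C.
\]
Therefore $\int e^q\le C(1+\sum_kN_k^{-1/8})\le C$.

Condition on $\mu$, and let $X$ be an independent uniform point of $\mathbb T$. With respect to the law of $g$, the law of $g+w(\cdot-X)$ has density
\[
\int_{\mathbb T}\exp\big(\langle g,w(\cdot-x)\rangle-q(0)/2\big)dx.
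\]
The second moment of this density is $\int e^q\le C$. By translation invariance and the Cauchy--Schwarz inequality,
\begin{equation}\label{chi}
\E\,O_h(T\sin(g+w))=\E\,O_h\big(T\sin(g+w(\cdot-X))\big)\le C\|O_h(T\sin g)\|_{L^2(\P)}.
\end{equation}

\emph{Step 3: the effect of the signal.} We have $\E[\sin(g+w)\mid\mu]=e^{-\sum c_k^2/2}\sin w$. By Jensen's inequality, the left side of \eqref{chi} is at least $e^{-1/2}\,\E O_h(T\sin w)$.

The function $Tw$ is a nonnegative combination of functions $\cos jx$ with $|j|h\ge2$. Hence $h^{-1}\int_0^hTw(x)dx\le Tw(0)/2$. Since $|\sin w-w|\le w^2$,
\begin{align*}
O_h(T\sin w)&\ge\frac1h\int_0^h\big(T\sin w(0)-T\sin w(x)\big)dx\\
&\ge\frac12Tw(0)-T(w^2)(0)-\frac1h\int_0^hT(w^2)(x)dx.
\end{align*}
Take expectations. The first term is bounded below by \eqref{gain}. The other two are controlled by \eqref{loss} and Minkowski's inequality in $L^2(\P(d\omega)\mu(dx'))$.
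\end{proof}

\subsection{The criterion}

\begin{theorem}\label{nec}
Assume $(\mathbf H_3)$ and $(\mathbf H_5)$. If \eqref{test} holds, then $F_0$ is almost surely $C^1$ for every system satisfying $(\mathbf H_1)$, $(\mathbf H_2)$ and $\e\le\e_0$. If \eqref{test} fails, then for every $0<\e\le1/12$ there is a system of the form \eqref{model} for which $F_0$ is almost surely not $C^1$.
\end{theorem}
\begin{proof}
The first assertion follows from Theorem \ref{main}. Suppose that \eqref{test} fails. Put $|\phi|_*=\lim_{h\downarrow0}O_h(\phi)$. If $F_0$ is $C^1$, then $|Tf|_*=0$. So we need $f\in\cB$ with $|Tf|_*>0$ almost surely.

\emph{Step 1: small functions with large oscillation.} Fix $N_1\ge N_*$ and put $S=\sum_{k\le J}\delta_k^2$. By \eqref{cond}, $S\to\infty$ as $J\to\infty$. Splitting the sum in $\bar\delta_k$ at $N_{k-1}$ gives
\[
\bar\delta_k^2\le2\delta_{k-1}^2+N_{k-1}^{-1}\log N_k,\qquad k\ge2.
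\]
Hence $S\geq1$ and $\sum_{k\le J}\bar\delta_k^2\le3S$ for large $J$. Choose $c_k=\delta_k/S$. Then
\[
\sum c_k^2=1/S,\qquad\sum c_k\delta_k=1,\qquad\Big(\sum c_k\bar\delta_k\Big)^2\le3.
\]
Apply Lemma \ref{lower} with a small fixed $\rho$, and use $O_h\le2$ on $\cB$. We obtain $c_*>0$, independent of $N_1$, such that for large $J$ and $h\ge2/N_1$,
\begin{equation}\label{big}
\E\,O_h(T\sin g)\ge c_*,\qquad\E\|\sin g\|_1\le S^{-1/2}.
\end{equation}

\emph{Step 2: a Baire argument.} Suppose that $|Tf|_*=0$ almost surely for every $f\in\cB$. The ball $\cB$ is complete in the $L^1$ metric. The sets $\{f\in\cB:\E O_{1/i}(Tf)\le c_*/4\}$, $i\geq1$, are closed by Fatou's lemma, and they cover $\cB$. So one of them contains all $f\in\cB$ with $\|f-f_0\|_1<\kappa$, for some $f_0\in\cB$ and $\kappa>0$.

Let $f\in\cB$ satisfy $\|f\|_1<\kappa$. Let $f_1$ be $f_0+f$ truncated to $[-1,1]$, and put $f_2=f_1-f$. Both functions lie in $\cB$ and differ from $f_0$ by at most $|f|$. Hence $\E O_{1/i}(Tf)\le c_*/2$. Now take $N_1\ge2i$ in \eqref{big}. Since $g$ is independent of $\mu$,
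\[
c_*\le\E\,O_{1/i}(T\sin g)\le c_*/2+2\kappa^{-1}S^{-1/2}.
\]
This is false for large $J$. So some $f\in\cB$ has $\P(|Tf|_*=0)<1$.

\emph{Step 3: a zero--one law.} For this $f$, put $\mathfrak p(\phi)=\P(|Tf-\phi|_*=0)$, and suppose that $\mathfrak p(0)>0$. The values of $\mathfrak p$ on distinct classes modulo $\{|\cdot|_*=0\}$ sum to at most $1$. So $\mathfrak p$ attains a positive maximum at some $\phi_0$.

Write $Tf=T_tf+e^{-t}(T'f)(\cdot+Y_t)$, where $T_t$ is the contribution of the times $s\le t$, and $T'$ is a copy of $T$ independent of $(Y_s)_{s\le t}$. Then
\[
\mathfrak p(\phi_0)=\E\,\mathfrak p\big(e^t(\phi_0-T_tf)(\cdot-Y_t)\big).
\]
By maximality, the integrand equals $\mathfrak p(\phi_0)>0$ almost surely. But $\mathfrak p(\phi)>0$ implies $|\phi|_*\le2$. Thus $|\phi_0-T_tf|_*\le2e^{-t}$, and so $|\phi_0-Tf|_*\le4e^{-t}$, almost surely. Letting $t\to\infty$ gives $\mathfrak p(\phi_0)=1$. Since $\mathfrak p(0)>0$, this forces $\mathfrak p(0)=1$, contrary to Step 2. Hence $\mathfrak p(0)=0$.
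\end{proof}

\begin{remark}
The test fails for compound Poisson noise satisfying $(\mathbf H_5)$, and for variance gamma noise, where $\psi(\xi)=\log(1+|\xi|^2)$. It also fails for the L\'evy density $|x|^{-m}\log\log(1/|x|)$ on a small ball, where $\psi(\xi)\asymp\log|\xi|\log\log|\xi|$ at infinity. In the last case $e^{-t\psi}$ decays faster than every power, so $L_t$ has a smooth density for all $t>0$.
\end{remark}

\section{Optimality of the modulus}\label{opts}

Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing. We say that $DF_0$ \emph{has modulus} $\omega$ if $\|DF_0(y)-DF_0(y')\|/\omega(|y-y'|)$ is bounded on every bounded set of pairs with $0<|y-y'|\le1$.

We use Banach's principle in the following form. Let $p_i$ be continuous random seminorms on a Banach space, and suppose that $p^*(f):=\sup_ip_i(f)<\infty$ almost surely for each $f$. Then
\begin{equation}\label{ban}
\lim_{R\to\infty}\sup_{\|f\|\le1}\P(p^*(f)>R)=0.
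\end{equation}
Indeed, for $\kappa>0$ the closed sets $\{f:\P(p^*(f)>R)\le\kappa\}$, $R\in\mathbb N$, cover the space. One of them contains a ball, and \eqref{ban} follows by subadditivity and homogeneity.

\begin{theorem}\label{opt}
Assume $(\mathbf H_3)$, $(\mathbf H_4)$ and $0<\e\le1/12$. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] Hypothesis $(\mathbf H_5)$ holds with $a$ regularly varying and $a(s)=O(s^\alpha)$, and $\liminf_{h\to0}\omega(h)/\varpi(h)=0$.
\item[(ii)] $n\ge2$ and $\liminf_{h\to0}\omega(h)/h^{\alpha/2}=0$.
\end{itemize}
Then there is a system satisfying $(\mathbf H_1)$ and $(\mathbf H_2)$, with $A=-I$, $B=0$, $V=0$ and $U\in C^1$, for which $DF_0$ fails to have modulus $\omega$ with positive probability.
\end{theorem}
\begin{proof}
\emph{Case} (i). Here $\tau(r)\asymp1/a(1/r)$. For small $h$ take $N_1=\lceil2/h\rceil$. By \eqref{dbl} and \eqref{cond}, we can choose $J$ so that $S=\sum_{k\le J}\delta_k^2$ satisfies $c\varpi(h)^2\le S\le C$. Also $\sqrt S\ge\delta_1\geq cN_1^{-\alpha/2}$.

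Next,
\[
\bar\delta(N)^2\le C\big(\delta(N)^2+N^{-\alpha/2}\big).
\]
If the index of $a$ is less than $1$, this follows from Karamata's theorem. Otherwise it follows from $a(s)\ge cs^\kappa$ with $\alpha/2<\kappa<1$. Consequently $\sum_{k\le J}\bar\delta_k^2\le C\sqrt S$.

Apply Lemma \ref{lower} with $c_k=\delta_k/\sqrt S$ and a small fixed $\rho$. It gives $\|O_h(T\sin g)\|_{L^2(\P)}\ge c\varpi(h)$. Fixing a suitable realization of $g$, we obtain a deterministic continuous $f_h\in\cB$ with
\[
\E\,O_h(Tf_h)^2\ge c\varpi(h)^2.
\]
Theorem \ref{main}, applied to \eqref{model}, gives $\E O_h(Tf_h)^4\le C\varpi(h)^4$. By the Paley--Zygmund inequality,
\[
\P\big(O_h(Tf_h)\ge c\varpi(h)\big)\ge c.
\]
Choose $h_i\to0$ with $\omega(h_i)/\varpi(h_i)\to0$. The seminorms $p_i(f)=O_{h_i}(Tf)/\omega(h_i)$ on $C(\mathbb T)$ violate \eqref{ban}. So $p^*(f)=\infty$ with positive probability for some continuous $f\in\cB$. The corresponding system \eqref{model} has the required property.

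\emph{Case} (ii). For a continuous $f\in\cB$ of mean zero, define $G$ as before and take
\[
U(u,v)=\big(\tfrac14\sin v^1,\ G(u^1),\ 0,\dots,0\big).
\]
The solution on the manifold with $v_0=ye_1$ has $u^1_t=\zeta^1_t+H_t(y)$, where
\[
H_t(y)=\frac14\int_{-\infty}^te^{s-t}\sin(y+\sigma_2L^1_{\e s})ds.
\]
The process $H$ is independent of $\zeta$, smooth in $y$, and Lipschitz in $t$. By invariance, up to a term not depending on $y$,
\[
\int_0^1e^tG(u^1_t)dt=eF_1^2(ye_1+\sigma_2L_\e)-F_0^2(ye_1).
\]
Suppose that $DF_0$ almost surely has modulus $\omega$ for every such $f$. By stationarity so does $DF_1$, and hence so does
\[
Rf(y):=\int_0^1e^tH'_t(y)f\big(\zeta^1_t+H_t(y)\big)dt,
\]
where the prime denotes the derivative in $y$.

For $f(x)=e^{iNx}$ we have
\[
W_N:=Rf(1/N)-Rf(0)=\int_0^1e^{iN(\zeta^1_t+H_t(0))}\phi_N(t)dt.
\]
Here the functions $\phi_N$ depend only on $L$, are bounded by a constant, and converge uniformly to
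\[
\phi(t)=e^tH_t'(0)\big(e^{iH'_t(0)}-1\big).
\]
Almost surely $\phi\not\equiv0$. Indeed, $|H'|\le1/4$, and the right derivative of $e^tH_t'(0)$ at $t=0$ is $1/4$.

Let $c_0|\xi|^\alpha$ be the exponent of $\Xi^1$. Then $\E e^{iN(\zeta^1_t-\zeta^1_s)}=e^{-N^\alpha\vartheta(|t-s|)}$, where
\[
\vartheta(r)=\frac{c_0}\alpha\big(1-e^{-\alpha r}+(1-e^{-r})^\alpha\big).
\]
We have $\vartheta(r)\ge cr$ on $[0,1]$, and $\vartheta(r)\sim c_0r$ as $r\to0$. Write $\E|W_N|^2$ as a double integral and substitute $s=t+rN^{-\alpha}$. Since $\alpha>1$, we have $N(H_t(0)-H_s(0))\to0$. Dominated convergence gives
\[
N^\alpha\,\E|W_N|^2\longrightarrow\frac2{c_0}\,\E\int_0^1|\phi(t)|^2dt>0.
\]

For the fourth moment, let $0<t_1<t_2<t_3<t_4<1$. For any choice of signs, $\sum\pm\zeta^1_{t_j}=\int k\,d\Xi^1$ with $k(r)=\sum_{t_j>r}\pm e^{r-t_j}$. The function $e^{-r}k(r)$ is constant between consecutive $t_j$ and jumps by at least $1/e$ at each of them. So $|k|\ge1/(2e)$ on $(t_3,t_4)$, and also on at least one of $(t_1,t_2)$ and $(t_2,t_3)$. Hence
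\[
\E e^{iN\sum\pm\zeta^1_{t_j}}\le e^{-cN^\alpha(t_4-t_3)}\big(e^{-cN^\alpha(t_3-t_2)}+e^{-cN^\alpha(t_2-t_1)}\big).
\]
Conditioning on $L$ and integrating gives $\E|W_N|^4\le CN^{-2\alpha}$.

By the Paley--Zygmund inequality, for each large $N$ one of $f=\cos Nx$ and $f=\sin Nx$ satisfies
\[
\P\big(|Rf(1/N)-Rf(0)|\ge cN^{-\alpha/2}\big)\ge c.
\]
Since $\omega$ is monotone, $N^{\alpha/2}\omega(1/N)\to0$ along a subsequence. This contradicts \eqref{ban} for the seminorms $|Rf(1/N)-Rf(0)|/\omega(1/N)$ on the space of continuous functions of mean zero.
\end{proof}

\begin{remark}
Let $L$ be rotationally symmetric and $\beta$-stable, with Brownian motion as the case $\beta=2$. Then $\varpi(h)\asymp h^{(\alpha\wedge\beta)/2}\sqrt{\log(1/h)}$ for small $h$. For $\beta\le\alpha$ this modulus is optimal in all dimensions. For $\beta>\alpha$ and $n\ge2$ the exponent $\alpha/2$ is optimal, but we have not determined whether the logarithm is needed.
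\end{remark}

\section{Conclusions}\label{con}

Under $(\mathbf H_1)$--$(\mathbf H_4)$ and for $\e\le\e_0$, the Lipschitz random slow manifold of \eqref{sys} is continuously differentiable. For the symmetric noises described by $(\mathbf H_5)$, condition \eqref{test} decides exactly whether this holds for all admissible systems. The modulus $\varpi$ is optimal when, in addition, $a$ is regularly varying and $a(s)=O(s^\alpha)$.

All the estimates are for fixed $\e$. They cannot be uniform as $\e\to0$, since the manifold of \eqref{model} then tends, up to translation, to the graph of $U$. We leave open the rate at which the constants grow, and the exact criterion for slow noises outside $(\mathbf H_5)$.

\end{document}
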